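# A short proof of the oracle property for Markov regime-switching Gaussian autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the consistency and oracle theorems of Khalili and Stephens (2021) for local maximizers of a penalized conditional likelihood in Markov regime-switching Gaussian autoregressive models. The process is stationary and ergodic, with a known number of distinct regimes, positive transition probabilities and a finite fourth moment. The penalty satisfies conditions of Fan–Li type. Existing likelihood theory for these models needs separate stability arguments for the filter, the score and the observed information. We need only the first, because the other two follow from it by a finite-difference inequality. The moment condition is weaker than the original one, and nonsingularity of the Fisher information is deduced from distinctness of the regimes.

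**Key words:** Autoregressive models, Filter stability, Interpolation inequality, Markov regime-switching models, Oracle property.

## 1. Introduction

Markov regime-switching autoregressive (MSAR) models (Hamilton, 1989) describe a time series whose dynamics are selected at each time by an unobserved finite Markov chain. Different regimes may use different lags, so fitting such a model includes deciding which autoregressive (AR) coefficients vanish. Khalili and Stephens (2021) do this by penalizing a conditional likelihood. Their central result is an oracle theorem (their Theorem 2), which rests on a consistency theorem (their Theorem 1). Chavez-Martinez et al. (2023) study the vector case.

The route from likelihood theory to an oracle theorem is short, and is due to Fan and Li (2001). The difficulty lies in its two inputs: a central limit theorem for the score, and a locally uniform law of large numbers for the observed information. In an MSAR model, every term of the log-likelihood depends on the whole past through the filter. One must therefore show that these terms, and their first two derivatives, forget the remote past.

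There are two established ways to do so. The first writes the derivatives as conditional means and covariances of sums along the hidden chain, and controls them term by term with mixing bounds. It was developed by Baum and Petrie (1966), Bickel et al. (1998), Douc et al. (2004) and Kasahara and Shimotsu (2019). The paper of Douc et al. (2004) is the closest to ours. The second differentiates the filter recursion and proves stability of the resulting recursions; see Le Gland and Mevel (2000), Tadić and Doucet (2018) and Krabbe (2024).

Our contributions are as follows.

1. We remove the stability analysis of the derivatives. Changing the initial state $k$ steps back changes a log predictive density by a quantity that is exponentially small in $k$. Its third derivative has a crude bound of polynomial size. A function with these two properties has exponentially small first and second derivatives. The inequality involved is of Landau–Kolmogorov type (Landau, 1913; Kolmogorov, 1949), and we have not seen it used for this purpose. A related idea is the use of complex analyticity for entropy rates by Han and Marcus (2006).

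2. We obtain both theorems, for stationary ergodic models with positive transition probabilities, under $EY_t^4<\infty$ in place of $E|Y_t|^{4+2\delta}<\infty$. We also show that the Fisher information is nonsingular, as the consistency proof requires, whenever the regimes are distinct. The only limit theorems quoted are the ergodic theorem and the martingale central limit theorem.

Khalili and Stephens give their penalty conditions and their proofs in a supplement that we were unable to consult. Conditions $\mathbf P_1$–$\mathbf P_3$ below are therefore our own formulation of the Fan–Li conditions, and we check them for the three penalties of that paper. Their Theorem 3, on choosing the number of regimes, is a separate result and is not treated here.

Sections 2 and 3 define the model and the estimator. Section 4 states the results, and Section 5 discusses them. The Supplement, which follows Section 5, contains the regularity conditions and all proofs.

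## 2. The model and its conditional likelihood

Fix the number of regimes $K$ and an upper bound $q$ on the AR-orders. Let $S_t\in\{1,\ldots,K\}$ be the hidden regime, let $Y_t$ be the observation, and put $\boldsymbol x_t=(1,Y_{t-1},\ldots,Y_{t-q})^\top$. Given the past of both processes, the pair $(S_t,Y_t)$ has density

$$
(j,y)\longmapsto \alpha_{S_{t-1},j}\,\phi(y;\boldsymbol x_t^\top\boldsymbol\theta_j,\nu_j).
$$

Here $[\alpha_{ij}]$ is a transition matrix, $\boldsymbol\theta_j=(\theta_{j0},\ldots,\theta_{jq})^\top$, and $\phi(\cdot;\mu,\nu)$ is the normal density with mean $\mu$ and variance $\nu$. The parameter $\boldsymbol\Phi\in\mathbb R^d$ lists the $\nu_j$, the $\boldsymbol\theta_j$, and the $\alpha_{ij}$ with $j<K$. We write $\phi_{tj}=\phi(Y_t;\boldsymbol x_t^\top\boldsymbol\theta_j,\nu_j)$.

**Conditional likelihood:** For a state $s$ and $k\ge1$, define functions of $\boldsymbol\Phi$ by $\pi^s_{t,1}(j)=\alpha_{sj}$ and

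$$
g^s_{t,k}=\log\sum_j\pi^s_{t,k}(j)\phi_{tj},\qquad
\pi^s_{t+1,k+1}(j)=\exp(-g^s_{t,k})\sum_i\pi^s_{t,k}(i)\phi_{ti}\alpha_{ij}. \tag{2.1}
$$

This is the usual filter, started $k$ steps back. By Bayes' rule, given $S_{t-k}=s$ and the observations before time $t$, the law of $S_t$ is $\pi^s_{t,k}$ and the log-density of $Y_t$ is $g^s_{t,k}$. The log-likelihood conditional on $Y_{1:q}$ and $S_q=s_q$ is thus

$$
\ell_n(\boldsymbol\Phi;s_q)=\sum_{t=q+1}^n g^{s_q}_{t,t-q}(\boldsymbol\Phi). \tag{2.2}
$$

The state $s_q$ is fixed arbitrarily and need not equal the realized $S_q$.

## 3. Regularized estimation of AR-orders and parameters

The criterion of Khalili and Stephens (2021) is $\mathcal L_n=\tilde\ell_n-\mathcal R_n$, where

$$
\tilde\ell_n(\boldsymbol\Phi)=\ell_n(\boldsymbol\Phi;s_q)-\sum_{j=1}^Kp_n(\nu_j),\qquad
\mathcal R_n(\boldsymbol\Phi)=\sum_{j=1}^K\sum_{l=1}^q r_n(\theta_{jl};\lambda_n).
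$$

The function $r_n$ produces zero estimates. Examples are the LASSO (Tibshirani, 1996), SCAD (Fan and Li, 2001) and the adaptive LASSO (Zou, 2006). We suppress the tuning parameter $\lambda_n$, and allow $r_n$ to depend on $(j,l)$ and on the data.

The function $p_n$ keeps the variances away from zero. Their choice is

$$
p_n(\nu)=(n-q)^{-1/2}\{\mathcal V_n^2/\nu+\log(\nu/\mathcal V_n^2)\},
$$

where $\mathcal V_n^2$ is the sample variance. We allow any twice continuously differentiable $p_n$ with $p_n'=o_p(\sqrt n)$ and $p_n''=o_p(n)$, uniformly near each true variance. For the displayed choice, both derivatives are $O_p(n^{-1/2})$.

## 4. Theoretical study

**Notation:** As in the original paper, the true value $\boldsymbol\Phi^*$ is interior to a compact parameter space $\boldsymbol\Theta$, and all $\alpha^*_{ij}$ and $\nu_j^*$ are positive. Write $\boldsymbol\Phi=(\boldsymbol\Phi_1,\boldsymbol\Phi_2)$, where $\boldsymbol\Phi_2$ collects the $\theta_{jl}$, $l\ge1$, whose true value is zero. Let $\mathcal A=\{(j,l):l\ge1,\ \theta^*_{jl}\ne0\}$, and put

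$$
a_n=n^{-1/2}\max_{(j,l)\in\mathcal A}|r_n'(\theta^*_{jl})|,
$$

with $a_n=0$ if $\mathcal A$ is empty. The gradient and Hessian of $\mathcal R_n$ in $\boldsymbol\Phi_1$ are $\mathcal R_n'$ and $\mathcal R_n''$. The Fisher information is

$$
\mathbf I=\lim_{n\to\infty} n^{-1}E\{-\nabla^2\ell_n(\boldsymbol\Phi^*;s_q)\};
$$

Lemma 2 shows that the limit exists. Its $\boldsymbol\Phi_1$-block $\mathbf I_{11}$ is the information of the submodel $\boldsymbol\Phi_2=\mathbf 0$. We use $\|\cdot\|$ for the Euclidean and operator norms. By a *local maximizer* we mean an estimator that locally maximizes $\mathcal L_n$ with probability tending to one.

**Main results:** In the three statements below, $\{(S_t,Y_t)\}$ is a stationary and ergodic MSAR process with parameter $\boldsymbol\Phi^*$ as above and $EY_t^4<\infty$. The state $s_q$ is arbitrary.

**Proposition 1.** *If the regimes are distinct, that is, the $K$ pairs $(\boldsymbol\theta_j^*,\nu_j^*)$ are different, then $\mathbf I$ is positive definite.*

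**Theorem 1.** *Suppose that the regimes are distinct or, more generally, that $\mathbf I$ is nonsingular. Under Conditions $\mathbf P_1$–$\mathbf P_2$, $\mathcal L_n$ has a local maximizer $\widehat{\boldsymbol\Phi}_n$ with*

$$
\|\widehat{\boldsymbol\Phi}_n-\boldsymbol\Phi^*\|=O_p\{n^{-1/2}(1+a_n)\}.
$$

The original statement speaks of a model with $K$ regimes and lists no nondegeneracy hypothesis. We take this to mean $K$ distinct regimes. When $a_n=O_p(1)$, Theorem 1 supplies an estimator to which the next theorem applies.

**Theorem 2.** *Assume Conditions $\mathbf P_1$–$\mathbf P_3$. Every $\sqrt n$-consistent local maximizer $\widehat{\boldsymbol\Phi}_n=(\widehat{\boldsymbol\Phi}_{n,1},\widehat{\boldsymbol\Phi}_{n,2})$ of $\mathcal L_n$ satisfies:*

(i) $\Pr(\widehat{\boldsymbol\Phi}_{n,2}=\mathbf 0)\to1$;

(ii)
$$
\sqrt n\left\{\left[\mathbf I_{11}+\frac{\mathcal R_n''(\boldsymbol\Phi_1^*)}{n}\right](\widehat{\boldsymbol\Phi}_{n,1}-\boldsymbol\Phi_1^*)+\frac{\mathcal R_n'(\boldsymbol\Phi_1^*)}{n}\right\}\xrightarrow{D}\mathcal N(\mathbf 0,\mathbf I_{11}).
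$$

All three penalty conditions hold, with $a_n=o_p(1)$, at the tuning rates that Khalili and Stephens give for SCAD and the adaptive LASSO. For the LASSO, $\mathbf P_1$–$\mathbf P_2$ hold whenever $\lambda_n\to0$. However, $\mathbf P_3$ then forces $a_n\to\infty$ if $\mathcal A$ is nonempty. Order selection by the LASSO thus lies outside the original Theorem 2, and we do not claim it.

## 5. Summary and discussion

The proof uses stability of the filter once, in an elementary bound that involves no derivatives. Interpolation transfers this bound to the score and the observed information. The step size is chosen from the data, so the third derivative need not be integrable and a fourth moment of $Y_t$ suffices.

The method needs three derivatives of the regime log-densities, which costs nothing in the Gaussian model. It does not replace the general theory of Douc et al. (2004), which needs only two derivatives and allows a compact state space. Like the original theorems, our results concern local maximizers, with $K$ and $q$ fixed.

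## Supplement

### S1. Regularity conditions

**$\mathbf P_1$.** The function $r_n$ is continuous and even, and $r_n\ge r_n(0)=0$.

**$\mathbf P_2$.** There are positive constants $\eta_n\to0$, with $n^{-1/2}(1+a_n)=o_p(\eta_n)$, such that the following holds for $(j,l)\in\mathcal A$. For large $n$, $r_n$ is twice continuously differentiable on $|\theta-\theta_{jl}^*|\le\eta_n$, and

$$
\sup_{|\theta-\theta^*_{jl}|\le\eta_n}|r_n''(\theta)-r_n''(\theta^*_{jl})|=o_p(n),\qquad
\min\{r_n''(\theta^*_{jl}),0\}=o_p(n).
$$

**$\mathbf P_3$.** For each coordinate of $\boldsymbol\Phi_2$ and each $M>0$, $r_n$ is differentiable on $(0,M/\sqrt n]$ for large $n$, and

$$
\inf_{0<\theta\le M/\sqrt n}r_n'(\theta)/\sqrt n\xrightarrow{p}\infty .
$$

Condition $\mathbf P_2$ holds if $a_n=o(\sqrt n)$ and $r_n''$ is continuous and uniformly $o(n)$ near the nonzero coefficients. If instead $a_n/\sqrt n$ stays away from zero, the rate in Theorem 1 is vacuous, because $\boldsymbol\Theta$ is compact.

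In the following examples $\lambda_n\to0$. In each of them $r_n''$ eventually vanishes near the nonzero coefficients, so $\mathbf P_1$–$\mathbf P_2$ hold with $\eta_n=(n^{-1/2}+\lambda_n)^{1/2}$.

- **LASSO:** $r_n(\theta)=n\lambda_n|\theta|$. Here $a_n=\sqrt n\lambda_n$ if $\mathcal A$ is nonempty.
- **SCAD:** $r_n'(\theta)=n\min\{\lambda_n,(c\lambda_n-\theta)_+/(c-1)\}$ for $\theta>0$, with $c>2$. Here $a_n=0$ eventually. Condition $\mathbf P_3$ holds if $\sqrt n\lambda_n\to\infty$, for example if $\lambda_n\sim n^{-1/2}\log n$.
- **Adaptive LASSO:** $r_n(\theta)=n\lambda_n|\theta|/|\tilde\theta_{jl}|^\gamma$, where $\tilde\theta_{jl}\neq0$ is a $\sqrt n$-consistent estimator. Here $a_n=O_p(\sqrt n\lambda_n)$. Condition $\mathbf P_3$ holds if $n^{(1+\gamma)/2}\lambda_n\to\infty$, for example if $\lambda_n\sim n^{-1/2-\psi}$ with $0<\psi<\gamma/2$.

### S2. Proofs

Extend the stationary process to $t\in\mathbb Z$, and let $\mathcal F_t=\sigma(Y_u:u\le t)$. Choose $\tau,\epsilon\in(0,1)$ so that the closed ball $B'$ of radius $2\tau$ about $\boldsymbol\Phi^*$ lies in $\boldsymbol\Theta$, with all $\alpha_{ij}\ge\epsilon$ and $\nu_j\ge\epsilon$ on $B'$. Let $B$ be the concentric closed ball of radius $\tau$, and put

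$$
\rho=1-\epsilon,\qquad W_u=1+Y_u^2+\cdots+Y_{u-q}^2,\qquad T_{t,k}=\sum_{u=t-k}^tW_u\ge1 .
$$

Constants $C$ are nonrandom and do not depend on $t$, $k$, $n$ or the initial states.

**Lemma 1.** *Let $F^s_{t,k}$ denote either $g^s_{t,k}$, or $\log\pi^s_{t,k}(j)$ for a fixed $j$. For all states $s,\bar s$, all $k\ge1$ and $m=0,1,2$,*

$$
\sup_B\|\nabla^m(F^s_{t,k}-F^{\bar s}_{t,k+1})\|\le C\rho^{k/3}\,T_{t,k}^m .
$$

**Proof.** Write $D=F^s_{t,k}-F^{\bar s}_{t,k+1}$ and $T=T_{t,k}$.

*Step 1: $|D|\le C\rho^k$ on $B'$.* This is the classical Doeblin bound; compare Douc et al. (2004, Lemma 3). At time $u_0=t-k+1$, put $w_{u_0}=\pi^s_{u_0,1}$ and $\bar w_{u_0}=\pi^{\bar s}_{u_0,2}$. Both vectors have entries in $[\epsilon,1]$. Propagate both by the unnormalized recursion

$$
w_{u+1}(j)=\sum_iw_u(i)\phi_{ui}\alpha_{ij}.
$$

Then $w_t$ is proportional to $\pi^s_{t,k}$, and $\bar w_t$ to $\pi^{\bar s}_{t,k+1}$.

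Let $J_u$ be the smallest interval containing the ratios $w_u(i)/\bar w_u(i)$, so that $J_{u_0}\subset[\epsilon,1/\epsilon]$. If $b$ is the probability vector with $b_i\propto\bar w_u(i)\phi_{ui}$, then

$$
\frac{w_{u+1}(j)}{\bar w_{u+1}(j)}=\sum_i\frac{b_i\alpha_{ij}}{\sum_{i'}b_{i'}\alpha_{i'j}}\cdot\frac{w_u(i)}{\bar w_u(i)} .
$$

For every $j$, the $i$th weight in this average is at least $\epsilon b_i$. The $K$ averages therefore share a common part of mass $\epsilon$, which gives $J_{u+1}\subset J_u$ and $|J_{u+1}|\le\rho|J_u|$. Finally,

$$
D=\log\frac{\sum_ic_iw_t(i)}{\sum_ic_i\bar w_t(i)}-\log\frac{\sum_iw_t(i)}{\sum_i\bar w_t(i)},
$$

with $c_i=\phi_{ti}$ or $c_i=1\{i=j\}$. Both fractions lie in $J_t$, so $|D|\le|J_t|/\epsilon\le\rho^{k-1}/\epsilon^2$.

*Step 2: the third derivative of $D$ in any unit direction is bounded by $CT^3$ on $B'$.* Unrolling (2.1) shows that $D$ is a signed sum of four functions of the form $H=\log\sum_\sigma\exp h_\sigma$, where $\sigma$ ranges over regime paths. Each time $u\in[t-k,t]$ contributes to $h_\sigma$ at most one term $\log\alpha_{ij}$ and one term $\log\phi_{uj}$. The latter is a quadratic polynomial in $(Y_u,\ldots,Y_{u-q})$ with smooth coefficients. Hence the first three directional derivatives of $h_\sigma$ are bounded by $CT$.

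Let $\langle\cdot\rangle$ denote the average over $\sigma$ with weights proportional to $\exp h_\sigma$. Then

$$
H'=\langle h'\rangle,\qquad H''=\langle h''+(h'-H')^2\rangle,\qquad
H'''=\langle h'''+3h''(h'-H')+(h'-H')^3\rangle . \tag{S.1}
$$

Since $T\ge1$, this gives $|H'''|\le CT^3$, whatever the number of paths.

*Step 3: interpolation.* For $\boldsymbol\Phi\in B$ and a unit vector $\boldsymbol e$, let $f(z)=D(\boldsymbol\Phi+z\boldsymbol e)$. For $0<z\le\tau$, Taylor's formula and Step 2 give

$$
|f(z)-f(-z)-2zf'(0)|+|f(z)-2f(0)+f(-z)-z^2f''(0)|\le CT^3z^3 .
$$

By Step 1, therefore,

$$
|f^{(m)}(0)|\le C(\rho^k+T^3z^3)/z^m,\qquad m=0,1,2.
$$

The choice $z=\tau\rho^{k/3}/T$ yields $|f^{(m)}(0)|\le C\rho^{k(1-m/3)}T^m$. Take the supremum over $\boldsymbol e$ and $\boldsymbol\Phi$. ∎

The next proof follows the stationary approximation scheme of Bickel et al. (1998) and Douc et al. (2004), with Lemma 1 supplying the estimates. It uses the following theorem of Billingsley (1961): if $\{\xi_t\}$ is a stationary, ergodic, square-integrable sequence of real martingale differences, then $n^{-1/2}\sum_{t=1}^n\xi_t\xrightarrow{D}\mathcal N(0,E\xi_1^2)$.

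**Lemma 2.** *The limit $\mathbf I$ exists and does not depend on $s_q$. Moreover, for any constants $\eta_n\to0$,*

$$
\boldsymbol Z_n:=n^{-1/2}\nabla\tilde\ell_n(\boldsymbol\Phi^*)\xrightarrow{D}\mathcal N(\mathbf 0,\mathbf I),\qquad
\sup_{\|\boldsymbol\Phi-\boldsymbol\Phi^*\|\le\eta_n}\|n^{-1}\nabla^2\tilde\ell_n(\boldsymbol\Phi)+\mathbf I\|\xrightarrow{p}0 .
$$

**Proof.** *Stationary approximation.* Since $EY_t^4<\infty$, we have $ET_{t,k}^2\le Ck^2$. The bounds in Lemma 1 are thus almost surely summable in $k$. So, as $k\to\infty$, the functions $g^s_{t,k}$ and $\log\pi^s_{t,k}(j)$ converge in $C^2(B)$ to limits $g_t$ and $\log\pi_t(j)$ that do not depend on $s$. For $m=1,2$, Minkowski's inequality gives

$$
\Big\|\max_s\sup_B\|\nabla^m(g^s_{t,k}-g_t)\|\Big\|_{L^{2/m}}\le C\sum_{i\ge k}i^m\rho^{i/3}\le C\rho^{k/4}. \tag{S.2}
$$

By (S.1), $\sup_B\|\nabla^mg^s_{t,1}\|\le CW_t^m$. Hence $\sup_B\|\nabla g_t\|\in L^2$ and $\sup_B\|\nabla^2g_t\|\in L^1$. The sequence $\{g_t\}$ is stationary and ergodic, being a fixed measurable function of $(Y_t,Y_{t-1},\ldots)$.

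By (2.2) and (S.2), the suprema over $B$ of the first two derivatives of $\ell_n-\sum_{t=q+1}^ng_t$ are bounded in $L^1$, uniformly in $n$. Thus $\mathbf I=-E\nabla^2g_0(\boldsymbol\Phi^*)$. The contribution of $p_n$ is negligible by assumption, so it suffices to prove the two limits with $\sum_tg_t$ in place of $\tilde\ell_n$.

*The score.* Let $G_k=g^{S_{t-k}}_{t,k}$. As a function of $Y_t$, $\exp G_k$ is a finite normal mixture density with smooth parameters. At $\boldsymbol\Phi^*$ it is the true conditional density of $Y_t$ given $\mathcal F_{t-1}$ and $S_{t-k}$. Differentiating $\int\exp G_k\,dy=1$ once and twice gives, at $\boldsymbol\Phi^*$,

$$
E(\nabla G_k\mid\mathcal F_{t-1})=\mathbf 0,\qquad E(\nabla G_k\nabla G_k^\top)=-E\nabla^2G_k .
$$

By (S.2), both identities pass to the limit $k\to\infty$. So the $\nabla g_t(\boldsymbol\Phi^*)$ are martingale differences with covariance $\mathbf I$. Billingsley's theorem, applied to linear combinations, gives the first limit.

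*The Hessian.* By the ergodic theorem, $n^{-1}\sum_t\nabla^2g_t(\boldsymbol\Phi^*)\to-\mathbf I$. The largest change in this average over $\|\boldsymbol\Phi-\boldsymbol\Phi^*\|\le\eta_n$ has expectation at most

$$
E\sup_{\|\boldsymbol\Phi-\boldsymbol\Phi^*\|\le\eta_n}\|\nabla^2g_0(\boldsymbol\Phi)-\nabla^2g_0(\boldsymbol\Phi^*)\|,
$$

which tends to zero by dominated convergence. ∎

The proof of Proposition 1 uses the tail comparison of Teicher (1963). Wu and Chan (2023) prove a similar result for mixture autoregressions, and Douc (2005) gives a general criterion for hidden Markov models.

**Proof of Proposition 1.** Suppose that $\boldsymbol e^\top\mathbf I\boldsymbol e=0$, and let a dot denote the derivative at $\boldsymbol\Phi^*$ in the direction $\boldsymbol e$. Since $\mathbf I$ is the covariance of $\nabla g_t(\boldsymbol\Phi^*)$, we have $\dot g_t=0$ almost surely for every $t$.

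The limits $g_t$ and $\pi_t$ satisfy (2.1), and $\pi_t$ is $\mathcal F_{t-1}$-measurable with entries at least $\epsilon$. Given $\mathcal F_{t-1}$, $Y_t$ has a positive density. Differentiating the first equation of (2.1) therefore shows that, almost surely,

$$
\sum_jQ_j(y)\,\phi(y;\mu_j,\nu_j^*)=0\quad\text{for all }y, \tag{S.3}
$$

where $\mu_j=\boldsymbol x_t^\top\boldsymbol\theta_j^*$ and

$$
Q_j(y)=\dot\pi_t(j)+\pi_t(j)\left\{\boldsymbol x_t^\top\dot{\boldsymbol\theta}_j\,\frac{y-\mu_j}{\nu_j^*}+\dot\nu_j\,\frac{(y-\mu_j)^2-\nu_j^*}{2\nu_j^{*2}}\right\}.
$$

The vector $(Y_{t-1},\ldots,Y_{t-q})$ has a Lebesgue density, so the pairs $(\nu_j^*,\mu_j)$ are almost surely distinct. Suppose that some of the polynomials $Q_j$ are nonzero. Among their terms in (S.3), the one with the lexicographically largest pair dominates the rest as $y\to+\infty$, which is a contradiction. Hence every $Q_j$ vanishes. This gives $\dot\nu_j=0$, $\boldsymbol x_t^\top\dot{\boldsymbol\theta}_j=0$ and $\dot\pi_t(j)=0$ almost surely, and so also $\dot{\boldsymbol\theta}_j=\mathbf 0$.

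The derivative of the second equation of (2.1) now reduces to $\sum_i\pi_t(i)\phi_{ti}\dot\alpha_{ij}=0$. The same argument, with constant polynomials, gives $\dot\alpha_{ij}=0$. Thus $\boldsymbol e=\mathbf 0$. ∎

The last two proofs follow Fan and Li (2001).

**Proof of Theorem 1.** Let $\kappa>0$ be the smallest eigenvalue of $\mathbf I$. Let $\widehat{\boldsymbol\Phi}_n=\boldsymbol\Phi^*+\boldsymbol\delta$ be a measurable maximizer of the continuous function $\mathcal L_n$ over $\|\boldsymbol\delta\|\le\eta_n$, with $\eta_n$ as in $\mathbf P_2$. By $\mathbf P_1$, the penalty on $\boldsymbol\Phi_2$ is smallest at $\boldsymbol\Phi^*$, so it may be dropped from an upper bound. Expanding the other terms by Lemma 2 and $\mathbf P_2$, we obtain

$$
0\le\mathcal L_n(\widehat{\boldsymbol\Phi}_n)-\mathcal L_n(\boldsymbol\Phi^*)\le\sqrt n\,(\|\boldsymbol Z_n\|+\sqrt d\,a_n)\|\boldsymbol\delta\|-\frac n2\{\kappa-o_p(1)\}\|\boldsymbol\delta\|^2 .
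$$

Hence $\|\boldsymbol\delta\|=O_p\{n^{-1/2}(1+a_n)\}=o_p(\eta_n)$. With probability tending to one, $\widehat{\boldsymbol\Phi}_n$ is interior to the ball, and is then a local maximizer. ∎

**Proof of Theorem 2.** Put $\boldsymbol\delta=\widehat{\boldsymbol\Phi}_n-\boldsymbol\Phi^*=O_p(n^{-1/2})$. Since $\sqrt n\,\eta_n\to\infty$, we have $\|\boldsymbol\delta\|<\eta_n$ with probability tending to one. Lemma 2 then gives

$$
n^{-1/2}\nabla\tilde\ell_n(\widehat{\boldsymbol\Phi}_n)=\boldsymbol Z_n-\sqrt n\,\mathbf I\boldsymbol\delta+o_p(1)=O_p(1). \tag{S.4}
$$

(i) Let $\theta_{jl}$ be a coordinate of $\boldsymbol\Phi_2$, and fix $M>0$. At a local maximum with $0<|\widehat\theta_{jl}|\le M/\sqrt n$, the first-order condition gives

$$
|\partial\tilde\ell_n(\widehat{\boldsymbol\Phi}_n)/\partial\theta_{jl}|=|r_n'(|\widehat\theta_{jl}|)| .
$$

By (S.4) and $\mathbf P_3$, the probability of this event tends to zero. Therefore

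$$
\limsup_n\Pr(\widehat\theta_{jl}\ne0)\le\limsup_n\Pr(\sqrt n\,|\widehat\theta_{jl}|>M),
$$

and the right side tends to zero as $M\to\infty$. As $\boldsymbol\Phi_2$ has finitely many coordinates, (i) follows.

(ii) With probability tending to one, $\boldsymbol\delta_2=\mathbf 0$ and the gradient of $\mathcal L_n$ in $\boldsymbol\Phi_1$ vanishes at $\widehat{\boldsymbol\Phi}_n$. By (S.4) and $\mathbf P_2$, this gives

$$
\boldsymbol Z_{n,1}-\sqrt n\,\mathbf I_{11}\boldsymbol\delta_1=n^{-1/2}\{\mathcal R_n'(\boldsymbol\Phi_1^*)+\mathcal R_n''(\boldsymbol\Phi_1^*)\boldsymbol\delta_1\}+o_p(1).
$$

The expression in (ii) thus equals $\boldsymbol Z_{n,1}+o_p(1)$, which converges in distribution to $\mathcal N(\mathbf 0,\mathbf I_{11})$ by Lemma 2. ∎

## References

Baum, L. E. and T. Petrie (1966). Statistical inference for probabilistic functions of finite state Markov chains. *Ann. Math. Statist. 37*, 1554–1563.

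Bickel, P. J., Y. Ritov, and T. Rydén (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist. 26*, 1614–1635.

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc. 12*, 788–792.

Chavez-Martinez, G., A. Agarwal, A. Khalili, and S. E. Ahmed (2023). Penalized estimation of sparse Markov regime-switching vector auto-regressive models. *Technometrics 65*, 553–563.

Douc, R. (2005). Non singularity of the asymptotic Fisher information matrix in hidden Markov models. arXiv:math/0511631.

Douc, R., E. Moulines, and T. Rydén (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist. 32*, 2254–2304.

Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc. 96*, 1348–1360.

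Hamilton, J. D. (1989). A new approach to the economic analysis of nonstationary time series and the business cycle. *Econometrica 57*, 357–384.

Han, G. and B. Marcus (2006). Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inform. Theory 52*, 5251–5266.

Kasahara, H. and K. Shimotsu (2019). Asymptotic properties of the maximum likelihood estimator in regime switching econometric models. *J. Econometrics 208*, 442–467.

Khalili, A. and D. A. Stephens (2021). Sparseness, consistency and model selection for Markov regime-switching Gaussian autoregressive models. *Statistica Sinica 31*, 1891–1914.

Kolmogorov, A. N. (1949). On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. *Amer. Math. Soc. Translation*, no. 4.

Krabbe, F. B. (2024). Asymptotic properties of the maximum likelihood estimator for Markov-switching observation-driven models. arXiv:2412.19555.

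Landau, E. (1913). Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proc. London Math. Soc. (2) 13*, 43–49.

Le Gland, F. and L. Mevel (2000). Exponential forgetting and geometric ergodicity in hidden Markov models. *Math. Control Signals Systems 13*, 63–93.

Tadić, V. Z. B. and A. Doucet (2018). Stability of optimal filter higher-order derivatives. arXiv:1806.09595.

Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist. 34*, 1265–1269.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B 58*, 267–288.

Wu, F. and K.-S. Chan (2023). Mixture matrix-valued autoregressive model. arXiv:2312.06098.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc. 101*, 1418–1429.
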